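# From monotonicity to the limit theory of censored regression rank score tests

Claude

*Autonomous unpublished manuscript*

*Key words and phrases:* Asymptotic linearity; bootstrap; censored quantile regression; rank score; redistribution of mass.

*MSC 2020:* Primary 62N03; secondary 62G20.

*Abstract:* Sun and He introduced rank scores for censored quantile regression and derived the null limits of two tests built on them. We give a short proof of their theorem. A censored rank score is monotone in the fitted quantile curve, and its conditional mean along any fixed curve has a closed form. These two facts and a variance bound replace both the empirical process theory and the expansion of the estimated censoring weights in the original argument. The same lemma also gives the validity of the model-based bootstrap.

## 1. INTRODUCTION

The regression quantiles of Koenker & Bassett (1978) describe how covariates act on each part of a response distribution. Their dual solutions, the regression rank scores of Gutenbrunner & Jurečková (1992), lead to tests that require fitting only the null model.

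For right-censored responses, two estimators of the quantile coefficient process are in common use. Portnoy (2003) extended the redistribution of mass of Efron (1967), and Portnoy & Lin (2010) developed the corresponding limit theory. Peng & Huang (2008) worked instead with martingale estimating equations, for which Volgushev, Wagener & Dette (2014) obtained a uniform Bahadur representation. Peng (2012) established an asymptotic equivalence between the two approaches.

Sun & He (2022) used redistribution of mass to define censored rank scores and two tests over a quantile region. Their Theorem 1 gives the null limits of the tests, and their Theorem 2 transfers these limits to a bootstrap. The proof uses stochastic equicontinuity over a VC class and linearizes the level at which each fitted curve crosses a censored observation. The limit of the resulting sum is imported from Portnoy & Lin (2010), and the analysis is then repeated for the bootstrap. We are not aware of another proof.

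The difficulty is that a rank score depends on the whole fitted curve below the level of interest. We handle it with two observations. First, raising the curve can only lower the score. The fitted curves can therefore be trapped between curves from a finite list, for which the scores are independent across subjects. Obtaining uniformity from monotonicity is a classical device in rank theory (Jurečková, 1969); here it is applied to curves. Second, the mean score along a fixed curve, given the censoring time, has a one-line formula. The formula involves no censoring density, so it also serves for the discrete censoring times of the bootstrap.

The rest is a central limit theorem for bounded variables and the inversion of a Volterra equation, a step familiar from the papers above. No asymptotic result about quantile regression is invoked. As in the original theorems, weak convergence of the coefficient estimator is a hypothesis.

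Section 2 describes the tests and states the results. Section 3 shows by example that some property of the estimator beyond weak convergence must be used. Section 4 concludes, and the Appendix contains the proofs.

## 2. METHODOLOGY AND MAIN RESULTS

### 2.1. Problem Setting

Let $(x_i,T_i,C_i)$, $i\le n$, be a random sample, with $T_i$ and $C_i$ independent given $x_i$. We observe $x_i$, $Y_i=T_i\wedge C_i$ and $\Delta_i=\mathbb I(T_i\le C_i)$. The conditional distribution functions of $T_i$ and $C_i$ are $F$ and $G$, with densities $f$ and $g$.

Write $x_i=(z_i,x_{i2})\in\mathbb R^p\times\mathbb R^q$, where the first coordinate of $z_i$ is 1. The hypothesis $H_0$ says that the conditional $u$-quantile of $T_i$ is
$$\xi_i(u)=z_i^T\beta(u),\qquad 0<u\le\tau_U<1.$$
The null model is fitted on a grid $\mathcal S$ with points $\epsilon=t_0<\dots<t_M=\tau_U$. Let $\tilde\beta$ be the linear interpolant of the estimates, and put $\tilde\xi_i(u)=z_i^T\tilde\beta(u)$.

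The region tested is $[\tau_a,\tau_b]$. We work on $I=[\epsilon,\bar\tau]$, where $\bar\tau\in(2\epsilon,\tau_U]$ is a fixed level with $\bar\tau\ge\tau_b$.

### 2.2. Censored Regression Rank Scores

Let $\hat\tau_i=\inf\{u\ge\epsilon:\tilde\xi_i(u)\ge Y_i\}$. Set $\hat w_i(t)=(t-\hat\tau_i)/(1-\hat\tau_i)$ if $\Delta_i=0$ and $\hat\tau_i\le t$, and $\hat w_i(t)=1$ otherwise. The scores of Sun & He (2022) and their weighted sum are
$$\hat a_i(t)=1-\hat w_i(t)\,\mathbb I\{Y_i<\tilde\xi_i(t)\},\qquad Z_n(t)=n^{-1/2}\sum_i x_i\{\hat a_i(t)-(1-t)\}.\tag{1}$$
A superscript $z$ will select the first $p$ coordinates of a vector.

Sun & He allow either of two estimators. Portnoy's estimate at $t\in\mathcal S$ minimizes
$$\sum_i\big[\hat w_i(t)\rho_t(Y_i-z_i^Tb)+\{1-\hat w_i(t)\}\rho_t(Y_\infty-z_i^Tb)\big]\tag{2}$$
over $b$, where $\rho_t(y)=y\{t-\mathbb I(y<0)\}$ and $Y_\infty$ exceeds all fitted values.

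The Peng–Huang estimator started at $\epsilon$ (He et al., 2022, Equation 2) satisfies, uniformly in $m$,
$$\sum_i z_i\Big[\Delta_i\mathbb I\{Y_i\le\tilde\xi_i(t_m)\}-\epsilon-\sum_{j<m}\lambda_j\mathbb I\{Y_i\ge\tilde\xi_i(t_j)\}\Big]=o_p(n^{1/2}),\tag{3}$$
where $\lambda_j=\int_{t_j}^{t_{j+1}}du/(1-u)$. As in its own limit theory, it is computed on a grid of mesh $o(n^{-1/2})$.

The only feature of these definitions that we need is the self-consistency property
$$\max_{t\in\mathcal S\cap I}\|Z_n^z(t)\|=o_p(1).\tag{E}$$

### 2.3. Test Statistics

Let $d_i$ be the least squares residual of $x_{i2}$ on $z_i$. Put $Q_n=n^{-1}\sum_i d_id_i^T$ and $S_n(t)=n^{-1/2}\sum_i d_i\hat a_i(t)$. Let $\mu_n$ give mass $t_m-t_{m-1}$ to each $t_m\in[\tau_a,\tau_b]$ with $m\ge1$. The statistics are
$$\mathcal T_1=\Big\|\int Q_n^{-1/2}S_n\,d\mu_n\Big\|^2,\qquad \mathcal T_2=\int\|Q_n^{-1/2}S_n\|^2\,d\mu_n.$$
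We have $d_i=H_nx_i$ for a matrix $H_n$, and $\sum_i d_i=0$. Hence $S_n=H_nZ_n$.

### 2.4. Model-Based Bootstrap

The bootstrap keeps the covariates fixed. It sets $T_i^*=\tilde\xi_i(U_i^*\wedge\tau_U)$ with independent uniform variables $U_i^*$. The original algorithm leaves $\tilde\beta$ undefined below $\epsilon$, and we continue its first linear piece there.

Independently, $C_i^*$ is drawn from the kernel-weighted Kaplan–Meier estimate $\hat G(\cdot|x_i)$, with any missing mass placed at $+\infty$. Refitting gives $\tilde\beta^*$, $\mathcal T_1^*$ and $\mathcal T_2^*$.

### 2.5. Asymptotic Properties

We number the conditions as in Sun & He (2022).

**(C1)** Either $t_1=2\epsilon$ for all $n$, or $t_1\to\epsilon$. Also $\max_{m\ge2}(t_m-t_{m-1})\to0$.

**(C2)** The covariates are bounded.

**(C3)** On a neighbourhood of fixed width of $[\xi_i(\epsilon),\xi_i(\tau_U)]$, uniformly in $x_i$, the density $f(\cdot|x_i)$ is Lipschitz and bounded away from zero and infinity, and $g(\cdot|x_i)$ is bounded. Also $G(\xi_i(\bar\tau)|x_i)<1$.

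**(C4)** The matrix $n^{-1}\sum_i x_ix_i^T$ has a positive definite limit.

**(C9)** The process $B_n=\sqrt n(\tilde\beta-\beta)$ converges weakly on $[\epsilon,\tau_U]$ to a centred Gaussian process.

Condition (C1) is weaker than the original, which takes $t_1=2\epsilon$ and confines the other spacings between $n^{-1/2}$ and $n^{-1/4}$. Condition (C3) spells out the uniform bounds used in the original Taylor expansions and drops the smoothness of $g$. Since $B_n$ has continuous paths, (C9) is convergence in $C[\epsilon,\tau_U]$.

Under these conditions $H_n$ and $Q_n$ converge to matrices $H$ and $Q$, with $Q$ positive definite. The measures $\mu_n$ converge weakly to a measure $\mu$, which is Lebesgue measure on $[\tau_a,\tau_b]$ when $\tau_a>2\epsilon$.

**Proposition 1.** *Under $H_0$, (C1)–(C4) and (C9), both estimators of Section 2.2 satisfy (E).*

**Theorem 1.** *Assume $H_0$, (C1)–(C4) and (C9). Use either estimator of Section 2.2, or any other that satisfies (E). Then there is a continuous centred Gaussian process $S$ on $I$, with values in $\mathbb R^q$, such that*
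$$(\mathcal T_1,\mathcal T_2)\Rightarrow\Big(\Big\|\int Q^{-1/2}S\,d\mu\Big\|^2,\ \int\|Q^{-1/2}S\|^2\,d\mu\Big).$$
*In particular, the first limit is a weighted sum of $q$ independent $\chi^2_1$ variables, and the second is the integral of a squared Gaussian process.*

The fine mesh required for (3) excludes no case of the original theorem. If $t_1=2\epsilon$, the first two equations in (3) replace $\int_\epsilon^{2\epsilon}\mathbb P\{Y_1\ge\xi_1(u)\}\,du/(1-u)$ by the strictly larger $\lambda_0\mathbb P\{Y_1\ge\xi_1(\epsilon)\}$. The Peng–Huang estimator is then inconsistent, and (C9) fails.

To describe the expansion behind Theorem 1, note that (C3) and (C4) make $\beta$ continuously differentiable. Thus
$$\varphi(x,u)=f(z^T\beta(u)|x)=1/\{z^T\beta'(u)\}$$
is positive and continuous on $\mathcal X\times[\epsilon,\tau_U]$, where $\mathcal X$ is the compact support of the covariates. Let $V=F(C|x)\wedge\bar\tau$, and define a bounded linear operator on continuous functions $h:I\to\mathbb R^p$ by
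$$(Ah)(t)=(1-t)\,\mathbb E\Big[x\,\mathbb I(V>\epsilon)\,\frac{\varphi(x,V\wedge t)\,z^Th(V\wedge t)}{1-V\wedge t}\Big].\tag{4}$$

Call a process $R_n$ *negligible* if $\int\|R_n\|^2d\nu_n=o_p(1)$ for all nonrandom, finitely supported measures $\nu_n$ on $I$ of mass at most one. Let $Z_n^0$ be $Z_n$ computed from the true curves $\xi_i$. We shall prove, without using (E), that
$$Z_n=Z_n^0-AB_n+R_n,\qquad R_n\text{ negligible}.\tag{5}$$
Property (E) then makes $B_n$ asymptotically a linear function of $Z_n^0$.

*Remark 1.* The proof also allows fixed covariates, with $G(\xi_i(\bar\tau)|x_i)$ bounded away from one. By compactness, every subsequence then has a further one along which hypothesis (i) of Lemma 2 holds. The limit depends on that subsequence only through (4) and the covariance (A4). Theorem 1 therefore holds whenever the design averages corresponding to these two quantities converge, which the original proof also presumes.

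*Remark 2.* If $t_1=2\epsilon$, then (C9) forces $\beta$ to be affine on $[\epsilon,2\epsilon]$. One may prefer to assume (C9) only on $[2\epsilon,\tau_U]$, with consistency at $\epsilon$ and no censoring below $\xi_i(2\epsilon)$, which is the original condition (C8). Deleting $t_0$ then changes $\hat\tau_i$ for $O_p(n^{1/2})$ censored subjects, each by $O_p(n^{-1/2})$. So $Z_n$ changes by $O_p(n^{-1/2})$ uniformly on $[2\epsilon,\bar\tau]$. For $\tau_a>2\epsilon$, Theorem 1 then applies with $2\epsilon$ as the starting level.

For the bootstrap, we require only average consistency of $\hat G$:
$$n^{-1}\sum_i\big|\hat G(\xi_i(u)|x_i)-G(\xi_i(u)|x_i)\big|=o_p(1)\quad\text{for each }u\in(\epsilon,\bar\tau).\tag{G}$$

**Theorem 2.** *Add to the assumptions of Theorem 1 that (G) holds, that $\bar\tau<\tau_U$, and that $\sqrt n\min_m(t_m-t_{m-1})\to\infty$. Suppose that the conditional law of $B_n^*=\sqrt n(\tilde\beta^*-\tilde\beta)$ in $C(I)$ converges in probability to the limit law of $B_n$. Let the refit be Portnoy's estimator, or any other that satisfies (E) in the bootstrap sample. Then the conditional law of $(\mathcal T_1^*,\mathcal T_2^*)$ converges in probability to the limit law in Theorem 1.*

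These hypotheses differ from the printed ones in three respects.

- Sun & He state bootstrap consistency on $[\tau_a,\tau_b]$. Their proof integrates $B_n^*$ over the lower levels as well, so we assume it on $I$.
- We take $\bar\tau<\tau_U$, because $T_i^*$ has an atom at $\tilde\xi_i(\tau_U)$.
- Their conditions (C5)–(C7) serve only to obtain a uniform rate for $\hat G$, and such a rate implies (G). Lemma 3 verifies (G) directly when the bandwidth satisfies $nh_n^{p+q-1}\to\infty$. Their bandwidths always meet this requirement for one or two covariates, but need not do so for more.

## 3. AN EXAMPLE: WHY THE ESTIMATING EQUATION IS NEEDED

Condition (C9) does not give the joint limit of $Z_n^0$ and $B_n$, and Theorem 1 fails for an arbitrary estimator satisfying it.

Take $p=q=1$ and $2\epsilon<\tau_a<\tau_b$. Let $x_2=\pm1$ with equal probabilities, and let $T$ be uniform on $(0,1)$ and independent of $x_2$. Let $C$ be uniform on $(\epsilon,1)$ when $x_2=1$ and on $(\epsilon,2)$ otherwise.

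The second coordinate $X_n$ of $\int Z_n^0\,d\mu_n$ is a statistic with a nondegenerate centred normal limit $X$. The second coordinate $c$ of $\int A1\,d\mu$ is negative by (4). Put $\zeta_n=X_n$ if $|X_n|\le1$ and $\zeta_n=-X_n$ otherwise, and set
$$\tilde\beta(u)=u+n^{-1/2}\zeta_n/c.$$
By the symmetry of $X$, condition (C9) holds. However, (5) gives $\mathcal T_1\Rightarrow4X^2\,\mathbb I(|X|>1)$. This law is nondegenerate and has an atom at zero, so it is not that of a multiple of $\chi_1^2$.

## 4. CONCLUDING REMARKS

Both statistics are averages over quantile levels, so their limit theory needs only a mean-square bound on the remainder in (5). Monotonicity reduces that bound to the variance of a sum of independent variables. Conditioning on the censoring time makes the drift explicit and lets one lemma cover both the sample and the bootstrap. Taking $\mu_n$ to be a point mass gives the corresponding results for a test at a single quantile level.

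## REFERENCES

Billingsley, P. (1968). *Convergence of Probability Measures*. Wiley, New York.

Efron, B. (1967). The two sample problem with censored data. *Proceedings of the Fifth Berkeley Symposium on Mathematical Statistics and Probability*, 4, 831–853.

Gill, R. D. & Johansen, S. (1990). A survey of product-integration with a view toward application in survival analysis. *The Annals of Statistics*, 18, 1501–1555.

Gutenbrunner, C. & Jurečková, J. (1992). Regression rank scores and regression quantiles. *The Annals of Statistics*, 20, 305–330.

He, X., Pan, X., Tan, K. M., & Zhou, W.-X. (2022). Scalable estimation and inference for censored quantile regression process. *The Annals of Statistics*, 50, 2899–2924.

Jurečková, J. (1969). Asymptotic linearity of a rank statistic in regression parameter. *The Annals of Mathematical Statistics*, 40, 1889–1900.

Koenker, R. & Bassett, G. (1978). Regression quantiles. *Econometrica*, 46, 33–50.

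Peng, L. (2012). Self-consistent estimation of censored quantile regression. *Journal of Multivariate Analysis*, 105, 368–379.

Peng, L. & Huang, Y. (2008). Survival analysis with quantile regression models. *Journal of the American Statistical Association*, 103, 637–649.

Portnoy, S. (2003). Censored regression quantiles. *Journal of the American Statistical Association*, 98, 1001–1012.

Portnoy, S. & Lin, G. (2010). Asymptotics for censored regression quantiles. *Journal of Nonparametric Statistics*, 22, 115–130.

Sun, Y. & He, X. (2022). From regression rank scores to robust inference for censored quantile regression. *The Canadian Journal of Statistics*, DOI: 10.1002/cjs.11740.

Volgushev, S., Wagener, J., & Dette, H. (2014). Censored quantile regression processes under dependence and penalization. *Electronic Journal of Statistics*, 8, 2390–2447.

## APPENDIX A: PROOFS

The letter $L$ denotes constants that depend only on the model, and $\mathrm{id}$ is the identity on $I$. We use the standard facts on weak convergence in $C(I)$ found in Billingsley (1968).

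For $U,v\in[0,1]$, a continuous curve $r$ on $I$ and $t\in I$, define
$$s=\begin{cases}t,&r(t)\le v,\\ \min\{u\in I:r(u)\ge v\},&r(t)>v,\end{cases}\qquad a(t,r)=\mathbb I\{U>v\text{ or }U\ge r(t)\}\,\frac{1-t}{1-s}.\tag{A1}$$
Comparing the two cases with (1) shows that $a(t,r)$ is the rank score of a subject with response $U$, censoring time $v$ and fitted curve $r$. The curve need not be monotone.

**Lemma 1.** *Let $U$ be uniform on $(0,1)$ and let $v$ be fixed.*

*(a) If $r\le r'$, then $a(t,r)\ge a(t,r')$.*

*(b) $\mathbb E\,a(t,\mathrm{id})=(1-t)\{1+(\epsilon-v)_+/(1-\epsilon)\}$.*

*(c) Let $k$ be continuous with $|k|\le\kappa$, and suppose $\delta=\kappa/\sqrt n<\min(\epsilon,1-\bar\tau)$. Then $D=a(t,\mathrm{id}+k/\sqrt n)-a(t,\mathrm{id})$ satisfies $\mathbb ED^2\le L\delta$ and*
$$\Big|\sqrt n\,\mathbb ED+(1-t)\,\mathbb I(v>\epsilon)\frac{k(v\wedge t)}{1-v\wedge t}\Big|\le\omega(\delta)+L\kappa\,\mathbb I(|v-\epsilon|\le\delta),$$
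*where $\omega$ is the modulus of continuity of $k(u)/(1-u)$.*

*Proof.* Raising $r$ can increase neither $s$ nor the indicator in (A1), which proves (a). For $r$ with values in $[0,1]$,
$$\mathbb E\,a(t,r)=(1-t)\,\frac{1-v\wedge r(t)}{1-s}.\tag{A2}$$
For a shifted identity $r=\mathrm{id}+c$, we have $s=\{(v-c)\vee\epsilon\}\wedge t$. Taking $c=0$ proves (b).

Now let $r=\mathrm{id}+k/\sqrt n$. Comparison with $c=\pm\delta$ shows that $s$ is within $\delta$ of $(v\vee\epsilon)\wedge t$. The indicators for $r$ and $\mathrm{id}$ differ with probability at most $\delta$. Hence $\mathbb ED^2\le\mathbb E|D|\le L\delta$, which also settles the case $|v-\epsilon|\le\delta$.

If $v<\epsilon-\delta$, both curves lie above $v$ and $D=0$. If $v>\epsilon+\delta$, then $r(\epsilon)<v$, and continuity gives $v\wedge r(t)=r(s)$. In this case (A2) yields exactly
$$\sqrt n\,\mathbb ED=-(1-t)\frac{k(s)}{1-s},$$
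and $|s-v\wedge t|\le\delta$ finishes the proof. ■

**Lemma 2.** *Assume (C1). For each $n$, let $(x_i,U_i,V_i)\in\mathcal X\times[0,1]^2$, $i\le n$, be independent, with $U_i$ uniform and independent of $(x_i,V_i)$. Let $r_i$ be random continuous curves, which may depend on the whole sample. Write $a_i$ for (A1) at $(U_i,V_i)$, and define $Z_n$ and $Z_n^0$ as in (1) from $a_i(t,r_i)$ and $a_i(t,\mathrm{id})$. Suppose the following.*

*(i) The average of the laws of $(x_i,V_i\wedge\bar\tau)$ converges weakly to the law of a pair $(x,V)$. The variable $V$ has a bounded density on $[\epsilon,\bar\tau)$, and $\mathbb E\{zz^T\mathbb I(V=\bar\tau)\}$ is positive definite.*

*(ii) Uniformly in $i$ and $u\in I$,*
$$\sqrt n\{r_i(u)-u\}=\varphi(x_i,u)\,z_i^TB_n(u)+o_p(1).$$
*Here $B_n$ converges weakly in $C(I)$ to a centred Gaussian process, and is affine on $[\epsilon,2\epsilon]$ if $t_1=2\epsilon$.*

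*Then (5) holds. If (E) also holds, then $V>\epsilon$ almost surely, and up to a negligible term $Z_n$ converges weakly in $C(I)$ to a centred Gaussian process $Z$. For given grids, the law of $Z$ is determined by (4) and (A4).*

*Proof. Step 1: the expansion.* For a nonrandom continuous function $k$ on $\mathcal X\times I$, put
$$D_n^k(t)=n^{-1/2}\sum_i x_i\big\{a_i\big(t,\mathrm{id}+k(x_i,\cdot)/\sqrt n\big)-a_i(t,\mathrm{id})\big\}.$$
The summands are independent. Applying Lemma 1(c) given $(x_i,V_i)$, we obtain, uniformly in $t$,
$$\mathbb E\|D_n^k(t)-\mathbb ED_n^k(t)\|^2=O(n^{-1/2}),\qquad \mathbb ED_n^k(t)\to-(1-t)\,\mathbb E\Big[x\,\mathbb I(V>\epsilon)\frac{k(x,V\wedge t)}{1-V\wedge t}\Big].\tag{A3}$$
The limit follows from (i). Indeed, $n^{-1}\sum_i\mathbb P(|V_i-\epsilon|\le\delta)\to0$, and the integrand is bounded, equicontinuous in $t$, and continuous off the null set $\{V=\epsilon\}$.

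Fix $\eta>0$. For $h\in C(I)$, let $k_h^\pm(x,u)=\varphi(x,u)z^Th(u)\pm\eta$. By (ii) and tightness, there is a finite set $\mathcal H\subset C(I)$ with the following property. For large $n$, with probability at least $1-\eta$, some $h\in\mathcal H$ satisfies
$$\|B_n-h\|_\infty\le\eta,\qquad k_h^-(x_i,\cdot)\le\sqrt n(r_i-\mathrm{id})\le k_h^+(x_i,\cdot)\quad\text{for all }i.$$
On this event, Lemma 1(a) places each $a_i(t,r_i)$ between its values for $k_h^+$ and $k_h^-$. Since $x_i$ is bounded and has first coordinate 1,
$$\|Z_n(t)-Z_n^0(t)-D_n^{k_h^+}(t)\|\le L\,\|D_n^{k_h^-}(t)-D_n^{k_h^+}(t)\|.$$
The limits in (A3) for $k_h^\pm$ are both within $L\eta$ of $-AB_n$. Hence, on the same event,
$$\|R_n(t)\|\le L\eta+o(1)+L\sum_{h\in\mathcal H}\sum_\pm\big\|D_n^{k_h^\pm}(t)-\mathbb ED_n^{k_h^\pm}(t)\big\|.$$
The finite sum has second moment $O(n^{-1/2})$, uniformly in $t$. Square, integrate against $\nu_n$, apply Markov's inequality, and let $\eta\downarrow0$. This proves (5).

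*Step 2: the leading term.* Assume (E), and put $W_n=Z_n^0-\mathbb EZ_n^0$. By Lemma 1(b),
$$\mathbb EZ_n^0(t)=\frac{1-t}{1-\epsilon}\,b_n,\qquad b_n=n^{-1/2}\sum_i\mathbb E\{x_i(\epsilon-V_i)_+\}.$$
At $t=\epsilon$, (5) and (E) give $b_n^z=(AB_n-W_n)^z(\epsilon)+o_p(1)$. The right side is tight and has centred limit laws, by (ii) and because $W_n(\epsilon)$ is centred with bounded variance. The left side is nonrandom, so it tends to zero. As $\|b_n\|$ is at most $L$ times the first coordinate of $b_n$, we get $b_n\to0$. By (i), it follows that $V>\epsilon$ almost surely.

For $u\le t$ and $v\ge\epsilon$, (A1) gives $\mathbb E\{a(u,\mathrm{id})a(t,\mathrm{id})\}=(1-u)(1-t)/(1-v\wedge u)$. Therefore
$$\mathrm{Cov}\{W_n(u),W_n(t)\}\to(1-u)(1-t)\,\mathbb E\Big[xx^T\frac{V\wedge u}{1-V\wedge u}\Big].\tag{A4}$$
Each $a_i(\cdot,\mathrm{id})$ is nonincreasing, takes values in $[0,1]$, and has a Lipschitz mean. By independence,
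$$\mathbb E\|W_n(t)-W_n(u)\|^2\le L|t-u|,\qquad \mathbb E\|W_n(t)-W_n(u)\|^4\le L\{|t-u|^2+|t-u|/n\}.$$

Let $\bar W_n$ interpolate $W_n$ linearly over $n$ equal subintervals of $I$. The first bound makes $W_n-\bar W_n$ negligible. The second gives $\mathbb E\|\bar W_n(t)-\bar W_n(u)\|^4\le L|t-u|^2$, which is Kolmogorov's tightness criterion. By the Lindeberg theorem, $\bar W_n\Rightarrow W$ in $C(I)$, where $W$ is centred Gaussian with covariance (A4). Moreover, $Z_n-(\bar W_n-AB_n)$ is negligible.

*Step 3: the joint limit.* The pair $(\bar W_n,B_n)$ is tight. Let $(W,B)$ be a subsequential limit. Apply (E) along grid points converging to $t$, and use negligibility with point masses $\nu_n$. This gives $(AB)^z(t)=W^z(t)$, that is,
$$K(t)B(t)+(1-t)\int_\epsilon^t\Gamma(u)B(u)\,du=W^z(t).\tag{A5}$$
Here, with $\gamma$ the density of $V$,
$$K(t)=\mathbb E\{\varphi(x,t)zz^T\mathbb I(V\ge t)\},\qquad \Gamma(u)=\frac{\gamma(u)}{1-u}\,\mathbb E\{\varphi(x,u)zz^T\mid V=u\}.$$
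By (i), $K$ is continuous and positive definite, and $\Gamma$ is bounded and positive semidefinite.

If $t_1\to\epsilon$, then (A5) holds on all of $I$. After multiplication by $K(t)^{-1}$, its integral operator has $j$th power of norm at most $L^j/j!$. The Neumann series gives $B=\Lambda W$ for a fixed bounded linear operator $\Lambda$.

If $t_1=2\epsilon$, then (A5) holds on $\{\epsilon\}\cup[2\epsilon,\bar\tau]$, and $B$ is affine on $[\epsilon,2\epsilon]$. The equation at $\epsilon$ determines $B(\epsilon)$. The equation at $2\epsilon$ then determines $B(2\epsilon)$, since its coefficient
$$K(2\epsilon)+(1-2\epsilon)\int_\epsilon^{2\epsilon}\Gamma(u)\,\frac{u-\epsilon}{\epsilon}\,du$$
is positive definite. The Neumann series on $[2\epsilon,\bar\tau]$ again gives $B=\Lambda W$.

In either case all subsequential limits have the same law. Thus $\bar W_n-AB_n\Rightarrow Z=W-A\Lambda W$, which is centred Gaussian. ■

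*Proof of Proposition 1.* The slopes of the $\xi_i$ are bounded below. So if $u'\le u$ and $\tilde\xi_i(u)\le\tilde\xi_i(u')$, then
$$\sqrt n(u-u')\le L\|B_n(u)-B_n(u')\|.$$
Boundedness of $B_n$ in probability gives $u-u'=O_p(n^{-1/2})$. Its equicontinuity improves this to $u-u'\le e_n$, where $e_n=o_p(n^{-1/2})$ does not depend on $i,u,u'$. Hence, on $I$,
$$\tilde\xi_i(u)<Y_i\ \text{ for }u<\hat\tau_i,\qquad \tilde\xi_i(u)>Y_i\ \text{ for }u>\hat\tau_i+e_n.\tag{A6}$$
Also, almost surely no hyperplane fits more than $p$ uncensored points exactly. Indeed, any $p+1$ of the $z_i$ satisfy a nontrivial linear relation, and independent atomless responses satisfy that relation with probability zero.

For Portnoy's estimator, the subgradient condition for (2) gives
$$\sqrt n\,\|Z_n^z(t)\|\le L\sum_i\hat w_i(t)\,\mathbb I\{Y_i=\tilde\xi_i(t)\}.$$
By (A6), each censored term has weight at most $Le_n$. The right side is thus at most $L(p+ne_n)=o_p(n^{1/2})$.

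For the Peng–Huang estimator, write $(\mathcal Ly)(t_m)=y(t_m)+\sum_{j<m}\lambda_jy(t_j)$. Uniformly in $i$ and $t_m\in I$,
$$(\mathcal L\hat a_i)(t_m)=1-\Delta_i\mathbb I\{Y_i<\tilde\xi_i(t_m)\}+\sum_{j<m}\lambda_j\mathbb I\{Y_i\ge\tilde\xi_i(t_j)\}+o_p(n^{-1/2}).$$
This is exact if $\Delta_i=1$. If $\Delta_i=0$, then (A6) gives $\hat a_i(u)=(1-u)/(1-u\wedge\hat\tau_i)+O(e_n)$, and both sides equal $1+\int_\epsilon^{t_m\wedge\hat\tau_i}du/(1-u)+o_p(n^{-1/2})$.

Likewise, $\mathcal L$ maps the function $1-u$ to $1-\epsilon+o(n^{-1/2})$. So (3) says that $\mathcal LZ_n^z=o_p(1)$ uniformly on $\mathcal S\cap I$. Since $\sum_j\lambda_j$ is bounded, the discrete Gronwall inequality gives (E). This last calculation is a version of the equivalence in Peng (2012). ■

*Proof of Theorem 1.* Put $U_i=F(T_i|x_i)$, $V_i=F(C_i|x_i)$ and $r_i=F(\tilde\xi_i(\cdot)|x_i)$. Almost surely $U_i\ne V_i$. With probability tending to one, all fitted curves stay where $F(\cdot|x_i)$ is strictly increasing, and then $\hat a_i(t)=a_i(t,r_i)$.

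Hypothesis (i) of Lemma 2 follows from (C3) and (C4), because $V_i$ has conditional density $(g/f)(\xi_i(u)|x_i)$ on $I$. Hypothesis (ii) follows from (C9) and a first-order Taylor expansion of $F$. For its last clause, if $t_1=2\epsilon$, then $\beta$ is affine on $[\epsilon,2\epsilon]$ as the limit of $\tilde\beta$, and hence so is $B_n$.

By Proposition 1 and Lemma 2, $S_n=H_nZ_n$ is a negligible process plus one that converges weakly in $C(I)$ to $S=HZ$. By the Cauchy–Schwarz inequality, the negligible part changes each statistic by $o_p(1)$. Since $Q_n\to Q$ and $\mu_n\Rightarrow\mu$, the extended continuous mapping theorem gives the stated limit. Diagonalizing the covariance of the normal vector $\int Q^{-1/2}S\,d\mu$ gives the weighted chi-square form. ■

*Proof of Theorem 2.* By (C9) and the lower bound on the spacings, the slopes of $\tilde\beta$ converge uniformly in probability to $\beta'$. Hence
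$$\tilde\xi_i'(u)=1/\varphi(x_i,u\vee\epsilon)+o_p(1)\tag{A7}$$
uniformly in $i$ and $u\in[0,\tau_U]$, with one-sided derivatives at the knots.

By the subsequence criterion for convergence in probability, we may fix a data sequence along which (A7), $\tilde\beta\to\beta$, (G) at rational levels, and the assumptions on the refit hold as ordinary limits. We verify Lemma 2 for the conditional law $\mathbb P^*$.

For large $n$, each $\tilde\xi_i$ is strictly increasing on $[0,\tau_U]$. Let $\tilde F_i$ be its inverse, extended by constants on both sides. Put
$$V_i^*=\tilde F_i(C_i^*),\qquad r_i^*=\tilde F_i\big(\tilde\xi_i+n^{-1/2}z_i^TB_n^*\big).$$
Then (A7) gives hypothesis (ii). With probability tending to one, all $r_i^*$ map $I$ into $(0,\tau_U)$, and the bootstrap scores are (A1) evaluated at $(U_i^*,V_i^*,r_i^*)$.

For (i), note that $\mathbb P^*(V_i^*\le u)=\hat G(\tilde\xi_i(u)|x_i)$ for $u\in(\epsilon,\bar\tau)$. Bracket $\tilde\xi_i(u)$ between values of $\xi_i$ at nearby rational levels. Since $G(\xi_i(\cdot)|x_i)$ is uniformly Lipschitz, (G) gives
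$$n^{-1}\sum_i\big|\mathbb P^*(V_i^*\le u)-\mathbb P(V_i\le u\mid x_i)\big|\to0.$$
This extends to $u\le\epsilon$ by monotonicity, because $V>\epsilon$ almost surely by Lemma 2 applied to the original sample. Together with the strong law for the covariates, it proves (i) with the same pair $(x,V)$ as in Theorem 1.

For Portnoy's estimator, the proof of Proposition 1 used only a lower bound on the slopes, tightness of $B_n$, and the absence of atoms of the responses at the fitted values. All three hold here, so (E) holds. Lemma 2 now gives the same process $Z$, and the last paragraph of the proof of Theorem 1 applies. ■

**Lemma 3.** *Assume (C2) and (C3), and let $F(y|x)$ and $G(y|x)$ be uniformly continuous in $x$, uniformly in $y$. Let the kernel be nonnegative, continuous, compactly supported and positive at zero. If $h_n\to0$ and $nh_n^d\to\infty$, where $d=p+q-1$, then (G) holds.*

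*Proof.* By exchangeability and boundedness, it suffices to treat the term $i=1$. Cover $\mathcal X$ by $O(h_n^{-d})$ cubes so small that the kernel is bounded below for any two points of one cube. For fixed $N$, only $o(n)$ observations lie in cubes containing at most $N$ observations. So the number of observations in the cube of $x_1$ tends to infinity in probability, and the largest normalized kernel weight at $x_1$ tends to zero.

Given the covariates, the kernel-weighted estimates of $\mathbb P(Y\le y,\Delta=j\mid x_1)$, $j=0,1$, therefore have vanishing variance. Their bias vanishes by continuity in $x$, and monotonicity makes the convergence uniform in $y$.

The product-limit map sends these two estimates to $\hat G(\cdot|x_1)$ and their limits to $G(\cdot|x_1)$. It is continuous in the supremum norm on any half-line $(-\infty,y]$ with $\mathbb P(Y>y|x_1)>0$ (Gill & Johansen, 1990). By (C3), we may take $y=\xi_1(\bar\tau)$. ■
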